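\documentclass[aps,twocolumn,pra]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark}{Remark}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Many-body localized circuits without barren plateaus are PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A hardware-efficient ansatz (HEA) in the many-body localized (MBL) regime keeps a large gradient at every depth.
Park, Kang, and Huh suggested that such a circuit cannot be simulated efficiently at exponential depth, and left the complexity analysis open.
We prove two hardness results for a single gradient component of a single-qubit observable, with constant additive error.
First, deciding its sign is $\PSPACE$-complete under randomized reductions.
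This holds in one dimension, and even when the entire Floquet eigenbasis is exponentially close to the computational basis.
Completely localized dynamics is therefore as hard as arbitrary quantum dynamics at exponential times, and it cannot be exponentially fast-forwarded unless $\mathsf{BQP}=\PSPACE$.
Second, for the nearest-neighbor chain with uniformly random RZ angles and a common, exponentially small RX angle, estimating the component on average is as hard as the random subset-sum problem.
Both results also apply to quantum algorithms, so neither gives a quantum advantage.
\end{abstract}

\maketitle

A variational quantum algorithm needs gradients that are large enough to measure and hard to compute classically.
These two demands are difficult to reconcile.
Random circuits have barren plateaus~\cite{mcclean}, and most known ways of avoiding them also lead to a classical simulation~\cite{cerezo}.

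Park, Kang, and Huh~\cite{pkh} proposed that many-body localization may be an exception.
Using the phenomenological model of the many-body localized (MBL) phase~\cite{huse}, they argued that a localized hardware-efficient ansatz (HEA) has a constant gradient component at any depth.
They observed that no efficient simulation of such a system is known at exponentially long times, and asked for a rigorous complexity analysis.

There are good reasons to expect the problem to be easy.
An MBL system is a commuting model in a quasi-local basis, and commuting local Hamiltonians and noninteracting Anderson insulators can be exponentially fast-forwarded~\cite{atia}.
In one dimension, local observables of an MBL system at time $t$ can be computed with cost $\poly(t)$~\cite{kca,borgnia}.
The closest hardness result, due to Ehrenberg \textit{et al.}~\cite{ehrenberg}, concerns classical sampling of all qubits at exponential times.
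It does not address local observables or quantum algorithms.

In this paper, we show that localization gives no simplification at exponential times in the worst case.
We construct one-dimensional circuits in which every basis state stays exponentially close to itself forever, up to a phase.
All that can be observed on the first qubit is a precession.
Nevertheless, virtual processes encode the answer to a $\PSPACE$-complete problem in the frequency of this precession.
We then show that hardness survives without fine tuning.
For uniformly random RZ angles and weak kicks, the same frequency reveals the solution of a random subset-sum instance.

\textit{Hardware-efficient ansatz}.--
For a graph with $N$ qubits and edge set $E$, one block of the HEA is
\begin{align}
V=\prod_{\{j,k\}\in E}\mathrm{CZ}_{jk}\prod_{j}e^{-i\phi_jZ_j/2}\prod_je^{-i\vartheta_jX_j/2}.
\end{align}
We initialize all $p$ blocks identically, as in Ref.~\cite{cao}.
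The repetition is needed for localization, since fresh uniform RZ angles in each block give $\mathbb{E}\braket{Z_j}=\cos^p\vartheta_j$.
As in Ref.~\cite{pkh}, the input state is $\ket{0^N}$ and the cost $C$ is the expectation value of $Y_1$.
We write $\partial_{l,1}C$ for its derivative with respect to the RX angle of qubit 1 in block $l$.

We call $V$ \textit{$\epsilon$-localized} if $\sum_j|\vartheta_j|\le\epsilon$ and
\begin{align}
V=W\Lambda W^\dagger,\qquad \Vert W-1\Vert\le\epsilon, \label{eq:loc}
\end{align}
where $W$ is unitary and $\Lambda$ is diagonal in the computational basis.
For $\epsilon\le e^{-N/\xi}$, this implies the phenomenological model with localization length $\xi$.
Indeed, the integrals of motion $\tau_j^z=WZ_jW^\dagger$ are within $2\epsilon$ of $Z_j$, and their couplings are within $O(\epsilon)$ of the bare ones.
Hardness under Eq.~\eqref{eq:loc} therefore carries over to the usual, weaker definitions of MBL.

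Let $e^{i\omega}$ be the ratio of the entries of $\Lambda$ at $10^{N-1}$ and $0^N$.
Then $\omega=\phi_1+O(\epsilon)$, and
\begin{align}
\bigl|\partial_{l,1}C+\cos[(p-l+1)\omega]\bigr|\le8\epsilon \label{eq:grad}
\end{align}
for all $l\le p$.
In particular, $\partial_{p,1}C\approx-\cos\phi_1$ at every depth.
This is the component that excludes a barren plateau in Ref.~\cite{pkh}.
Our subject is the first-block component $\partial_{1,1}C\approx-\cos(p\omega)$.

Localization holds whenever each kick is weak compared with the disorder on its own site.
\begin{proposition}\label{prop:loc}
Let $0<\epsilon<1$ and $\eta=\epsilon^22^{-6N}$.
Let the $\phi_j$ be independent, each uniform on an interval of length $w_j\in(0,2\pi]$, or on a grid of at least $1/\eta$ equally spaced points spanning that interval.
If $|\vartheta_j|\le\eta w_j$ for all $j$, then $V$ is $\epsilon$-localized with probability at least $1-\epsilon$.
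\end{proposition}
See Appendix~\ref{app:loc} for proofs of Eq.~\eqref{eq:grad} and Proposition~\ref{prop:loc}.
The graph and the centers of the intervals are arbitrary, and we use this freedom to program the circuit.

\textit{A large gradient with a hard sign}.--
We call a family of graphs one-dimensional if its qubits can be placed on a line so that all edges have bounded length.

\begin{theorem}\label{thm:pspace}
Fix an integer $\kappa\ge1$, and let $\epsilon=2^{-N^\kappa}$.
The input is a graph, rational angles, and a depth $p$ in binary, with the promise that $V$ is $\epsilon$-localized and $|\partial_{1,1}C|\ge0.9$.
Deciding the sign of $\partial_{1,1}C$ is in $\PSPACE$.
It is $\PSPACE$-hard under randomized polynomial-time reductions, even for one-dimensional graphs of degree at most six.
In the hard instances, the last-block component has magnitude at least $0.9$ at every depth.
\end{theorem}

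See Appendix~\ref{app:pspace} for a proof.
Energy penalties restrict the virtual excitations created by qubit 1 to the nodes of an exponentially large tree.
The resulting frequency shift is given by the branched continued fraction
\begin{align}
y_v=\Bigl(c_v-\sum_{v'\text{ child of }v}y_{v'}\Bigr)^{-1}, \label{eq:cf}
\end{align}
where $c_v$ is a rescaled detuning.
Farhi, Goldstone, and Gutmann showed that such a recursion evaluates a NAND formula, using a wave that propagates through the tree~\cite{fgg}.
Our main observation is that propagation is unnecessary.
If the energy scale grows by a factor $\rho^{-2}$ from each level to the next, Eq.~\eqref{eq:cf} is unchanged, while each mixing amplitude is multiplied by $\rho$.
The disorder that the computation tolerates on a site then far exceeds the kick on that site, and Proposition~\ref{prop:loc} localizes every eigenstate.
The same recursion can add numbers along a path, which keeps the construction one-dimensional.

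Theorem~\ref{thm:pspace} differs from earlier results in three ways.
First, compared with Ref.~\cite{ehrenberg}, the task is to estimate one local quantity to constant accuracy, and its complexity is determined exactly.
Here the input is the circuit, so the couplings of the phenomenological model are not supplied.
Second, exponentially precise eigenvalue problems are known to be $\PSPACE$-complete~\cite{fl,dgf}, but those proofs use history states that are extended in configuration space.
Here all $2^N$ eigenvectors are known in advance to exponential accuracy.
Third, Atia and Aharonov excluded a general exponential fast-forwarding procedure unless $\mathsf{BQP}=\PSPACE$~\cite{atia}.
Theorem~\ref{thm:pspace} excludes it for completely localized systems, because an implementation of $V^p$ in time polynomial in the input length would allow us to measure $\partial_{1,1}C$.

\textit{Hardness for random parameters}.--
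The circuits above have carefully chosen angles.
We now turn to the initialization of Ref.~\cite{pkh}, with repeated blocks and a small cutoff on the RX angle.
The graph is the open chain with qubit 1 at one end, and
\begin{align}
\phi_j\sim\mathcal{U}_{[-\pi,\pi]},\qquad \vartheta_j=\vartheta\sim\mathcal{U}_{[0,2^{-8N}]}, \label{eq:ens}
\end{align}
with $\phi_1,\dots,\phi_N,\vartheta$ independent.
By Proposition~\ref{prop:loc}, $V$ is $2^{-N}$-localized with probability at least $1-2^{-N}$.
Thus $\mathbb{E}[(\partial_{p,1}C)^2]=1/2+O(2^{-N})$, uniformly in $p$.

\begin{theorem}\label{thm:avg}
There is an absolute constant $c$ with the following property.
Suppose that an algorithm with access to the binary digits of $\phi_j/2\pi$ and $\vartheta$ runs in time $\poly(N,\log p)$.
Suppose that, for all large $N$ and each $p$, it estimates $\partial_{1,1}C$ within $0.1$ with probability at least $1-N^{-c}$ over Eq.~\eqref{eq:ens}.
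Then a polynomial-time algorithm, given $n$ uniformly random elements of $\mathbb{Z}_{2^n}$ and a uniformly random target, finds a subset summing to the target with probability $\Omega(1/n)$.
This holds for both classical and quantum algorithms.
\end{theorem}

The hardness of this subset-sum problem is a standard cryptographic assumption~\cite{in}, supported by reductions from worst-case lattice problems~\cite{regev}.

The proof is given in Appendix~\ref{app:avg}.
A many-body resonance occurs when a subset of the RZ angles sums to a suitable multiple of $\pi$.
We prove that every such subset containing qubit 1 produces a pole in the perturbation series of $\omega$, at order at most $4N$.
A typical disorder realization lies at distance about $2^{-N}$ from the nearest pole.
Constant-accuracy estimates at exponential depths give $\omega$ to exponential accuracy, which suffices to locate that pole and read off its subset.
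This amplification is why we can tolerate a constant error, whereas interpolation arguments for random circuits of polynomial depth need extremely precise estimates~\cite{bfnv}.

\textit{Conclusion and outlook}.--
Under standard assumptions, the suggestion of Ref.~\cite{pkh} that MBL circuits cannot be simulated efficiently at exponential depth is correct.
However, the obstruction applies equally to quantum computers.
If the cost is measured against the number of gates, a one-dimensional MBL circuit remains classically simulable~\cite{kca}.
Our results therefore do not contradict the thesis of Ref.~\cite{cerezo} for circuits of polynomial size.

Both theorems use exponentially small RX angles.
For a worst-case statement, this only makes the promise stronger.
For Theorem~\ref{thm:avg}, it is a real restriction.
At a constant angle, dephasing is expected to erase the oscillation that we measure~\cite{serbyn}, and typical instances may be easy.
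Whether average-case hardness persists for $\vartheta=1/\poly(N)$ remains open.

\onecolumngrid
\appendix

\section{Localization and gradients at every depth}\label{app:loc}

Let $n_j=(1-Z_j)/2$ and $z_j=e^{i\phi_j}$, and identify bit strings with subsets of qubits.
Dropping a global phase, we write
\begin{align}
V=D\prod_je^{-i\vartheta_jX_j/2},\qquad D\ket{S}=d_S\ket{S},\qquad d_S=(-1)^{\#\{\text{edges inside }S\}}\prod_{j\in S}z_j .
\end{align}

\subsection{The gradient of a localized circuit}
Equation~\eqref{eq:loc} gives $\Vert V^q-\Lambda^q\Vert\le2\epsilon$ for every integer $q$.
In particular $\Vert\Lambda-D\Vert\le3\epsilon$, so $\omega=\phi_1+O(\epsilon)$.
With $q=p-l+1$, we have
\begin{align}
\partial_{l,1}C=\frac{i}{2}\bra{\emptyset}V^{1-l}\,[X_1,V^{-q}Y_1V^q]\,V^{l-1}\ket{\emptyset}. \label{eq:gradexact}
\end{align}
Replacing the four powers of $V$ by powers of $\Lambda$ changes this by at most $8\epsilon$.
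Since $Y_1\ket{\emptyset}=i\ket{\{1\}}$, the result is $-\cos(q\omega)$.
This proves Eq.~\eqref{eq:grad}.
For $l=1$, Eq.~\eqref{eq:gradexact} involves only the two vectors $V^p\ket{\emptyset}$ and $V^p\ket{\{1\}}$.

\subsection{Two facts from perturbation theory}
Suppose that a unitary $U_0$ commutes with $Z_j$ and has simple eigenvalues $\nu_\alpha$.
For $U_0e^{-itX_j}$, the Rayleigh--Schr\"odinger formulas read
\begin{align}
\ket{\alpha(t)}&=\ket{\alpha}-it\sum_\beta\frac{\nu_\beta\bra{\beta}X_j\ket{\alpha}}{\nu_\alpha-\nu_\beta}\ket{\beta}+O(t^2),\label{eq:first}\\
\arg\nu_\alpha(t)&=\arg\nu_\alpha-\frac{t^2}{2}\sum_\beta|\bra{\beta}X_j\ket{\alpha}|^2\cot\Bigl(\frac12\arg\frac{\nu_\beta}{\nu_\alpha}\Bigr)+O(t^4).\label{eq:second}
\end{align}
Here $\beta$ runs over the eigenvectors with the opposite value of $Z_j$.

\begin{lemma}\label{lem:pert}
Let $U,U'$ be unitaries in dimension $d$.
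Suppose that the eigenvalues of $U$ are at mutual distance at least $g$, and that $\Vert U-U'\Vert\le\delta<g/2$.
Then each eigenvalue of $U$ is within $\delta$ of exactly one eigenvalue of $U'$.
Moreover, a unitary $W$ with $\Vert W-1\Vert\le3\sqrt d\,\delta/g$ maps the eigenbasis of $U$ to that of $U'$.
\end{lemma}
\begin{proof}
If $Uv=\nu v$ and $\Vert v\Vert=1$, then $\Vert(U'-\nu)v\Vert\le\delta$.
Thus each of $d$ disjoint disks of radius $\delta$ contains an eigenvalue of $U'$.
The other eigenvalues of $U'$ are at least $g/2$ from $\nu$, so the component of $v$ orthogonal to the matching eigenvector $v'$ has norm at most $2\delta/g$.
With a suitable phase, $\Vert v-v'\Vert\le3\delta/g$.
Summing the squares bounds the Frobenius norm of $W-1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:loc}}
We switch on one kick at a time, in the spirit of the proof for the quantum sun model~\cite{sun}.
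Relabel the qubits so that $w_1\ge\dots\ge w_N$, and let $V_m$ be $V$ with $\vartheta_j=0$ for $j>m$.
An $m$-sector is a joint eigenspace of $Z_{m+1},\dots,Z_N$.
Put $\zeta=\epsilon4^{-N}/3$.

On each $m$-sector, $V_{m-1}$ splits into two blocks labeled by $n_m$.
Varying $\phi_m$ fixes the spectrum of one block and rigidly rotates that of the other.
A given pair of eigenvalues, one from each block, is closer than $\zeta w_m$ only when $\phi_m$ lies in at most two intervals of total length at most $\pi\zeta w_m$.
This has probability at most $6\zeta$, for both the continuous and the grid distribution.
The total number of pairs is $\sum_m2^{N-m}4^{m-1}\le4^N/2$.
Hence, with probability at least $1-\epsilon$, no such pair is close.

On this event, let $g_m$ be the smallest spacing of $V_{m-1}$ within an $m$-sector.
We claim that $g_m\ge[\zeta-(m-1)\eta]w_m$, which is at least $\zeta w_m/2$.
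This holds for $m=1$.
Since $\Vert V_m-V_{m-1}\Vert\le\eta w_m/2$, Lemma~\ref{lem:pert} gives
\begin{align}
g_{m+1}\ge\min\{\zeta w_{m+1},\,g_m-\eta w_m\},
\end{align}
and the claim follows from $w_{m+1}\le w_m$.
By the same lemma, each step rotates the eigenbasis by at most $3\cdot2^{N/2}\eta/\zeta$.
The $N$ rotations together give $\Vert W-1\Vert\le\epsilon$.
Finally, $\sum_j|\vartheta_j|\le2\pi N\eta\le\epsilon$. \qed

\section{PSPACE-completeness of the localized ansatz}\label{app:pspace}

This section proves Theorem~\ref{thm:pspace}.
For membership in $\PSPACE$, we compute entries of $V^p$ by recursive squaring.
The recursion has depth $O(\log p)$, and each level loses $O(N)$ bits of precision.

For hardness, we start from the quantified subset-sum problem (see, e.g., Ref.~\cite{travers}).
Given an even $n$, integers $a_j\ge0$, and an integer $b$, decide whether
\begin{align}
\exists x_1\forall x_2\cdots\exists x_{n-1}\forall x_n:\quad\sum_ja_jx_j=b,\qquad x_j\in\{0,1\}. \label{eq:qss}
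\end{align}
We recall why this is $\PSPACE$-hard.
In a quantified 3-CNF formula~\cite{sm}, give each clause two slack bits, quantified existentially after all other variables.
Require the three literals and the two slack bits to sum to $3$.
Combine these equations as digits in base $6$, complement the variables that have negative coefficients, and insert variables with $a_j=0$ to make the quantifiers alternate.
Below, $\poly$ denotes a polynomial in the length of the instance, and $n$ may be assumed large.

\subsection{Evaluating the formula by a continued fraction}
Set
\begin{align}
K=3n+2,\qquad M=1000\cdot3^n,\qquad B=2M\Bigl(1+|b|+\sum_ja_j\Bigr),\qquad \delta=(6B^2)^{-K-1}.
\end{align}
Consider a tree with levels $0,\dots,K$ and root $o$.
Each node at level $j+1$, for $1\le j\le n$, has two children, labeled by $x_j=0,1$.
All other nodes above level $K$ have one child.
For a node $v$ at level $k\ge1$, define
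\begin{align}
c_v=\begin{cases}
1,&k=1,\\
5/M,&2\le k\le n+1,\\
1+Mb+1/M,&k=n+2,\\
0,&k=K+1-2j\quad(1\le j\le n),\\
-Ma_jx_j,&k=K+2-2j\quad(2\le j\le n),\\
-1-Ma_1x_1,&k=K,
\end{cases}\label{eq:c}
\end{align}
where $x$ consists of the labels on the path to $v$.
We call levels $n+3,\dots,K$ the return path.
Define $y_v$ by Eq.~\eqref{eq:cf}.

\begin{lemma}\label{lem:cf}
Let $y^*=0$ if Eq.~\eqref{eq:qss} is true, and $y^*=1$ otherwise.
Change each $c_v$ by at most $\delta$.
Then $|y_v|\le2B$ for all $v\ne o$, and the value at level $1$ is within $0.02$ of $y^*$.
\end{lemma}
\begin{proof}
First take the unperturbed $c_v$.
Two consecutive steps on the return path act as $y\mapsto1/(c-y)\mapsto y-c$.
Hence the value at level $n+3$ is $1+M\sum_ja_jx_j$.
At level $n+2$ it follows that $y_v=M$ if $\sum_ja_jx_j=b$, and $|y_v|\le2/M$ otherwise.

For $0\le h\le n$, put $\beta_h=5\cdot3^h/M\le1/200$.
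Call a node at level $n+2-h$ true if $y_v\ge1/\beta_h$, and false if $-\beta_h\le y_v\le2/M$.
If two siblings are false, the denominator of their parent lies in $[1/M,3\beta_h]$, so the parent is true.
If at least one is true, the denominator is at most $2\beta_h-1/\beta_h\le-1/(3\beta_h)$, so the parent is false.
Each branching therefore computes a NAND, and two successive NANDs compute $\exists\forall$.
The node at level $2$ carries the truth value of Eq.~\eqref{eq:qss}.
The last step $y\mapsto1/(1-y)$ gives $y^*$ within $0.01$.

All these denominators have modulus at least $1/B$.
Suppose now that the values at the children of a node have errors at most $e$, where $\delta\le e\le1/(6B^2)$.
Its denominator changes by at most $3e\le1/(2B)$, so its value changes by at most $6B^2e$.
After $K$ levels the error is at most $1/(6B^2)$.
\end{proof}

\subsection{Realizing the continued fraction in an Ising model}
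Take layers of sites $L_0,\dots,L_K$, where $L_0$ consists of qubit 1.
For $1\le j\le n$, layer $L_{j+2}$ has two sites, labeled by $x_j=0,1$.
Every other layer has one site.
Let $\hat x_j$ be the occupation number of the site labeled $x_j=1$.
Let $\hat c_k$ be Eq.~\eqref{eq:c} with $x_j$ replaced by $\hat x_j$, and put $\hat c_0=0$.

Join two sites if they belong to the same layer or to consecutive layers.
Also join the site of $\hat x_j$ to $L_{K+2-2j}$, which reads it.
This graph has degree at most six.
Place $L_{j+2}$, $L_{K+1-2j}$, and $L_{K+2-2j}$ in column $j$, and place $L_0,L_1,L_2$ in column $0$.
Each column has at most four sites, and every edge joins equal or adjacent columns.
The final circuit will have one additional qubit on each edge, so its graph is one-dimensional.
This fixes $N=O(n)$, and hence $\epsilon$ and $\eta$.

Set $\rho=\eta\delta/2$ and $u_k=\rho^{2(K-k)}$.
For arbitrary $\delta_l\in[-\delta/2,\delta/2]$, define $H=\Gamma P+H_1$, where $\Gamma=(2NB)^2/(\rho u_0)$ and
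\begin{align}
H_1&=\sum_{k=0}^Ku_k\sum_{l\in L_k}(\hat c_k+\delta_l)n_l-\rho\sum_{k=1}^Ku_k\sum_{l\in L_k}X_l,\\
P&=\sum_{k=1}^Ks_k(s_k-s_{k-1})=\frac12\Bigl[\sum_{k=1}^{K+1}(s_k-s_{k-1})^2-s_0^2\Bigr].
\end{align}
Here $s_k=\sum_{l\in L_k}n_l$ and $s_{K+1}=0$.
Note that $\Vert H_1\Vert\le2NB$.

\begin{lemma}\label{lem:ising}
There is a number $\mathcal{E}$ with $|\mathcal{E}/u_0+y^*|\le0.03$ such that, for $0\le\tau\le4/u_0$,
\begin{align}
e^{iH\tau}\ket{\emptyset}=\ket{\emptyset}+O(B\rho),\qquad e^{iH\tau}\ket{\{1\}}=e^{i\mathcal{E}\tau}\ket{\{1\}}+O(B\rho).
\end{align}
The implied constants are absolute.
\end{lemma}
\begin{proof}
The operator $P$ is a domain-wall penalty, as in Kitaev's clock~\cite{ksv}, and its eigenvalues are nonnegative integers.
Its kernel is spanned by $\ket{\emptyset}$ and the configurations with one excitation in each of $L_0,\dots,L_k$ and none elsewhere.
The latter are the nodes of the tree, with $\ket{o}=\ket{\{1\}}$.
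Let $\Pi$ project onto the kernel.
The operator $\Pi H_1\Pi$ annihilates $\ket{\emptyset}$ and has hopping $-\rho u_k$ between a node at level $k$ and its parent.
Its diagonal entry at a node of level $k\ge1$ is $u_k\tilde c_v$, where
\begin{align}
|\tilde c_v-c_v|\le\delta/2+2(B+1)\rho^2\le\delta .
\end{align}

Compute $y_v$ from $\tilde c_v$.
Define a vector $\psi$ on the tree by $\psi_o=1$ and $\psi_v=\rho y_v\psi_{\mathrm{parent}(v)}$.
Since $\rho^2u_{k+1}=u_k$, for $v\ne o$ we have
\begin{align}
(\Pi H_1\psi)_v=u_k\Bigl[\Bigl(\tilde c_v-\sum_{v'\text{ child of }v}y_{v'}\Bigr)\psi_v-\rho\psi_{\mathrm{parent}(v)}\Bigr]=0 .
\end{align}
Thus $\Pi H_1\psi=\mathcal{E}\ket{o}$ with $\mathcal{E}=u_0(\delta_1-y)$, where $y$ is the value at level $1$.
Lemma~\ref{lem:cf} gives the stated bound on $\mathcal{E}$, and also
\begin{align}
\Vert\psi-\ket{o}\Vert\le\sum_{k\ge1}(4B\rho)^k\le8B\rho .
\end{align}
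Put $\chi=(\Gamma P)^{-1}(1-\Pi)H_1\psi$, so that $\Vert\chi\Vert\le4NB/\Gamma$.
Then
\begin{align}
(H-\mathcal{E})(\psi-\chi)=\mathcal{E}(\ket{o}-\psi)-(H_1-\mathcal{E})\chi
\end{align}
has norm $O(B\rho u_0)$.
Integrating over a time $\tau\le4/u_0$ proves the second estimate.
The first follows in the same way, with $\ket{\emptyset}$ in place of both $\psi$ and $\ket{o}$, and $0$ in place of $\mathcal{E}$.
\end{proof}

\subsection{Converting the Ising model to the hardware-efficient ansatz}
For an edge $e=\{l,l'\}$, let $\pi_e=n_l+n_{l'}-2n_ln_{l'}$ be the parity of its endpoints.
We can write
\begin{align}
H=\sum_lh_ln_l+\sum_eJ_e\pi_e-\sum_lt_lX_l .
\end{align}
Only the $h_l$ depend on the $\delta_l$.
For $l\in L_k$, the field $h_l$ ranges over an interval of length $u_k\delta$, and $0\le t_l\le\rho u_k$.

We generate the couplings with mediator qubits, a Floquet version of the gadget in Ref.~\cite{ot}.
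Subdivide each edge $e$ by a new qubit, and put CZ gates on the edges of the subdivided graph.
For a small $\lambda>0$, choose
\begin{align}
\phi_l=\lambda h_l,\qquad\vartheta_l=2\lambda t_l,\qquad\vartheta_e=2\sqrt{\lambda|J_e|}+O(\lambda),
\end{align}
where the last term allows rounding to a rational number.
Let $\phi_e$ range over a rational interval of length $\max_{e'}\vartheta_{e'}/\eta=O(\sqrt\lambda)$ containing $\pm\pi/2$, with the sign of $J_e$ (either sign if $J_e=0$).
In this subsection, $O(\cdot)$ hides factors bounded by a fixed function $2^{\poly}$, independently of $\lambda$ and of the choices within the intervals.

Write $V=V_{\rm med}V_{\rm site}$.
The factor $V_{\rm site}$ contains the rotations on the Ising sites, so $V_{\rm site}=1+O(\lambda)$.
The factor $V_{\rm med}$ preserves their occupation numbers, and acts on mediator $e$ as
$\mathrm{diag}\bigl(1,(-1)^{\pi_e}e^{i\phi_e}\bigr)e^{-i\vartheta_eX/2}$.
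By Eqs.~\eqref{eq:first} and \eqref{eq:second}, this matrix has a unit eigenvector $\ket{\chi_e(\pi_e)}=\ket{0}+O(\sqrt\lambda)$ with eigenphase
\begin{align}
-\frac{\vartheta_e^2}{8}\cot\frac{\phi_e+\pi\pi_e}{2}=\lambda J_e\Bigl(\pi_e-\frac12\Bigr)+O(\lambda^{3/2}).
\end{align}
Let $\mathcal{J}$ be the isometry that attaches these eigenvectors to each Ising configuration.
It is within $O(\sqrt\lambda)$ of the isometry that attaches $\ket{0}$ to every mediator, and the latter intertwines $V_{\rm site}$ exactly.
Hence $V_{\rm site}\mathcal{J}=\mathcal{J}V_{\rm site}+O(\lambda^{3/2})$, and
\begin{align}
V\mathcal{J}=e^{-i\lambda\sum_eJ_e/2}\,\mathcal{J}e^{i\lambda H}+O(\lambda^{3/2}). \label{eq:inter}
\end{align}

Choose an integer $p$ with $|p\lambda u_0-\pi|\le10^{-3}$.
Iterating Eq.~\eqref{eq:inter} $p$ times gives an error $O(\sqrt\lambda)$.
We take $\lambda=2^{-\poly}$ so small that all the $O(\sqrt\lambda)$ errors, all interval lengths, and $|\phi_1|$ are below $10^{-3}$.
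Lemma~\ref{lem:ising} and Eq.~\eqref{eq:gradexact} then yield
\begin{align}
|\partial_{1,1}C+\cos(\pi y^*)|\le0.1
\end{align}
for every choice of RZ angles in their intervals.
Thus $\partial_{1,1}C\le-0.9$ for a true instance, and $\partial_{1,1}C\ge0.9$ for a false one.

It remains to check the promise.
For $l\in L_k$, we have $\vartheta_l\le2\lambda\rho u_k=\eta\lambda u_k\delta=\eta w_l$.
The mediators satisfy the same inequality by construction.
The reduction draws the RZ angles from the grids of Proposition~\ref{prop:loc}, and the resulting $V$ is $\epsilon$-localized with probability at least $1-\epsilon$.
All angles and $p$ have polynomially many bits.
Since $\phi_1$ is close to zero, Eq.~\eqref{eq:grad} gives the claim about the last block. \qed

\begin{remark}
The construction also allows free variables.
Give each of them a site without a kick, outside the layers, and extend the return path by two layers that read it.
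The estimates hold for every value of these sites, up to a common phase.
A $\PSPACE$ language is decided on all inputs of a given length by one quantified formula whose input bits are free.
Hence the localized unitaries $V^p$ cannot all be approximated within $0.1$ by polynomial-size quantum circuits, unless $\PSPACE\subseteq\mathsf{BQP}/\mathrm{poly}$.
Aaronson and Susskind used the same assumption for dynamics that runs a universal computation~\cite{aaronson}.
\end{remark}

\section{Average-case hardness on the chain}\label{app:avg}

This section proves Theorem~\ref{thm:avg}.
We first allow independent variables $t_j=\vartheta_j/2$.
A \textit{binomial} is a Laurent polynomial $1\pm\prod_jz_j^{v_j}$ with $v\in\{0,\pm1\}^N\setminus\{0\}$.
Binomials are irreducible.
Almost surely none vanishes, so eigenvalues and eigenvectors have convergent expansions near $t=0$.
The coefficients are rational in $z$, with products of binomials as denominators.

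\subsection{Every resonance has a nonzero amplitude}
Consider the chain $m,\dots,N$, where $m\ge2$, with qubit $m-1$ frozen at $a\in\{0,1\}$.
This replaces $z_m$ by $(-1)^az_m$.
Let $\ket{T,a}_m$ be the normalized eigenvector that continues $\ket{T}$, with a positive component on $\ket{T}$.
Define
\begin{align}
O_m(T)={}_m\langle T,1|\emptyset,0\rangle_m,\qquad\mu_m(T)=\prod_{j\in T}t_j\prod_{\substack{m\le j<\max T\\ j\notin T}}t_j^2,\qquad\mu_m(\emptyset)=1 .
\end{align}

\begin{lemma}\label{lem:amp}
The series $O_m(T)$ is divisible by $\mu_m(T)$, and the coefficient $A_m(T)$ of this monomial is a nonzero rational function.
For uniform RZ angles, $|A_m(T)|\ge2^{-N^4}$ except with probability $O(N^{-2})$, uniformly in $m$ and $T$.
\end{lemma}
\begin{proof}
\textit{Divisibility.}
Conjugation by $Z_j$ reverses $t_j$.
Thus $O_m(T)$ is odd in $t_j$ for $j\in T$, and even otherwise.
Suppose that $t_j=0$ for some $j\notin T$ with $m\le j<\max T$.
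Qubit $j$ is then frozen at $0$ in both states.
Their factors to the right of $j$ are distinct eigenvectors of the same unitary, so $O_m(T)=0$.
This proves divisibility.

\textit{Nonvanishing.}
We have $A_m(\emptyset)=1$, also for the empty chain, and we use downward induction on $m$.
Let $T\ne\emptyset$ and $d=d_T$.
The unitaries for $a=1$ and $a=0$ differ by a left factor $Z_m=1-2n_m$.
If $\nu$ and $\nu'$ are the eigenvalues of $\ket{\emptyset,0}_m$ and $\ket{T,1}_m$, this implies
\begin{align}
O_m(T)=\frac{2\nu}{\nu-\nu'}\;{}_m\bra{T,1}n_m\ket{\emptyset,0}_m. \label{eq:identity}
\end{align}
If $m\in T$, applying Eq.~\eqref{eq:first} to qubit $m$ gives
\begin{align}
A_m(T)=\frac{2}{1+d}\cdot\frac{-id}{1-d}\,A_{m+1}(T\setminus\{m\}). \label{eq:active}
\end{align}
This is nonzero, and it is odd in $z_m$.

If $m\notin T$, both vectors in Eq.~\eqref{eq:identity} must be expanded to first order.
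The coefficient of $t_m^2$ in the matrix element is
\begin{align}
\sum_R\frac{-\nu_{T,0}}{\nu_{T,0}+z_m\nu_{R,1}}\cdot\frac{z_m\nu_{R,1}}{\nu_{\emptyset,0}-z_m\nu_{R,1}}\,\langle T,0|R,1\rangle\langle R,1|\emptyset,0\rangle ,
\end{align}
where the eigenvalues $\nu_{R,a}$ and the eigenvectors now belong to the chain $m+1,\dots,N$.
Take the coefficient of $\mu_{m+1}(T)$, multiply by $1-z_m$, and let $z_m\to1$ with the other variables generic.
Only $R=\emptyset$ and $R=T$ can contribute.
In these two terms one overlap is divisible by $\mu_{m+1}(T)$, so all other factors are evaluated at $t=0$.

Let $A=A_{m+1}(T)$, and let $A'$ be $A$ with $z_{m+1}$ negated.
The term $R=\emptyset$ gives $-dA'/(1+d)$.
The term $R=T$ gives zero if $m+1\notin T$, and $dA/(1+d)$ if $m+1\in T$.
In the latter case, $A'=-A$ by Eq.~\eqref{eq:active}, so the two terms add.
In both cases the limit is nonzero, and so is $A_m(T)$.

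\textit{Lower bound.}
The leading coefficient $A_m(T)$ is unchanged if we replace $e^{-it_jX_j}$ by $1-it_jX_j$ and normalize each eigenvector to have component $1$ on its basis state.
The Rayleigh--Schr\"odinger recursion then shows that $A_m(T)=F/G$, where $F$ is a nonzero Laurent polynomial over $\mathbb{Z}[i]$ and $G$ is a product of binomials.
Jensen's formula, applied to one variable at a time, gives $\mathbb{E}\log|F|\ge0$ and $\mathbb{E}\log|G|=0$.
These are the standard bounds on the Mahler measure.

Let $\gamma$ be the smallest modulus of a binomial.
A union bound gives $\mathbb{P}(\gamma<u)\le2\cdot3^Nu$.
The eigenvectors are analytic and bounded when all $|t_j|$ are below a small constant times $\gamma/N$.
Cauchy's estimate therefore gives $|A_m(T)|\le[O(N/\gamma)]^{2N}$, so the positive part of $\log|A_m(T)|$ has mean $O(N^2)$.
Since $\mathbb{E}\log|A_m(T)|\ge0$, the negative part also has mean $O(N^2)$.
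Markov's inequality completes the proof.
\end{proof}

\subsection{Poles of the precession frequency}
Let $\varepsilon_S$ be the eigenphase of the full chain that continues $\arg d_S$.
When all $t_j=t$, write
\begin{align}
\omega=\varepsilon_{\{1\}}-\varepsilon_\emptyset=\phi_1+\sum_{k\ge1}\omega_kt^k .
\end{align}
For a nonempty $T\subseteq\{2,\dots,N\}$, put $\Delta_T=\arg d_{T\cup\{1\}}\in(-\pi,\pi]$ and $k_T=2+2\deg\mu_2(T)\le4N$.

\begin{lemma}\label{lem:pole}
For almost all $\phi_2,\dots,\phi_N$, the function $\omega_{k_T}$ of $\phi_1$ has principal part $|A_2(T)|^2/\Delta_T$ at $\Delta_T=0$.
\end{lemma}
\begin{proof}
Let $S=T\cup\{1\}$.
The denominators in $\varepsilon_{\{1\}}$ are $z_1-d_R$, and none is divisible by $1-d_S$.
It suffices to study $\varepsilon_\emptyset$, which is even in each $t_j$.
We ask which of its monomials can have a pole along $d_S=1$.

If $t_j$ is absent for some $j\in S$, then $z_j$ is absent too, and there is no such pole.
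Next let $j\notin S$ with $1<j<\max T$, and suppose that $t_j$ has exponent $0$ or $2$.
At $t_j=0$, all eigenvectors and eigenvalues factor into left and right parts.
By Eq.~\eqref{eq:second}, each denominator up to order $t_j^2$ either involves only one side of $j$ or contains $z_j$.
None is divisible by $1-d_S$, because $S$ meets both sides and omits $j$.

A monomial with this pole is therefore divisible by $t_1^2\mu_2(T)^2$, which is the only candidate of degree $k_T$.
By Eq.~\eqref{eq:second}, the coefficient of $t_1^2$ in $-\varepsilon_\emptyset$ is
\begin{align}
\frac12\sum_R|O_2(R)|^2\cot\Bigl(\frac12\arg\frac{z_1\nu_{R,1}}{\nu_{\emptyset,0}}\Bigr),
\end{align}
with eigenvalues of the chain $2,\dots,N$.
Only $R=T$ is singular along $d_S=1$.
By Lemma~\ref{lem:amp}, its coefficient of $\mu_2(T)^2$ is $\frac12|A_2(T)|^2\cot(\Delta_T/2)$.
\end{proof}

\subsection{Locating the nearest resonance}
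Set $r=2\pi\,2^{-N-8}$, and let $N$ be large.
To each nonempty $R\subseteq\{2,\dots,N\}$ associate the four angles
\begin{align}
\Delta_R,\qquad\arg d_R,\qquad\arg(d_R/z_1),\qquad\arg(d_{R\cup\{1\}}/z_1). \label{eq:four}
\end{align}
They measure the distances from the levels $\emptyset$ and $\{1\}$ to all the others.
By the \textit{test points} we mean $\phi$ and the $N-1$ points obtained by adding $r/2$ to one of $\phi_2,\dots,\phi_N$.
Let $\mathcal{G}_T$ be the event that
\begin{enumerate}
\item[(i)] $\phi_1-\pi/2\in[0.01,0.02]$;
\item[(ii)] $r\le|\Delta_T|\le2r$;
\item[(iii)] every other angle in Eq.~\eqref{eq:four}, for all $R$, has modulus at least $16r$;
\item[(iv)] $|A_2(T)|\ge2^{-N^4}$ at every test point.
\end{enumerate}

Conditions (i) and (ii) hold together with probability $(0.01/2\pi)2^{-N-7}$.
They imply (iii) for $R=T$, since the remaining three angles are then close to $-\phi_1$ or $-2\phi_1$ modulo $\pi$.
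The sums of the $\phi_j$ over two distinct nonempty sets are independent and uniform modulo $2\pi$.
Given (i) and (ii), condition (iii) thus fails with probability at most $4\cdot2^{N-1}\cdot2^{-N-3}=1/4$.
Condition (ii) alone is independent of $\phi_2,\dots,\phi_N$.
By Lemma~\ref{lem:amp}, the probability that (ii) holds and (iv) fails is $O(2^{-N}/N)$.
The events $\mathcal{G}_T$ are disjoint, so their union has probability $\Omega(1)$.

Assume $\mathcal{G}_T$.
At a test point, replace $\phi_1$ by $\phi_1+s$ with complex $s$, and note that $r/2\le|\Delta_T|\le5r/2$ there.
For both $|s|\le r/4$ and $|s|=8r$, each of the entries $d_\emptyset$ and $d_{\{1\}}$ is at least $r/8$ from all other entries of $D$.
In both regions, analytic perturbation theory shows that $\omega$ is holomorphic, with
\begin{align}
|\omega-\phi_1-s|\le1\quad\text{for}\quad|t|\le r/(100N). \label{eq:analytic}
\end{align}
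Hence $|\omega_k|\le2^{O(N^2)}$ there for $k\le4N$.

By (iii) and Lemma~\ref{lem:pole}, the only singularity of $\omega_{k_T}$ in $|s|\le8r$ is the simple pole $|A_2(T)|^2/(\Delta_T+s)$.
Let $f_m$ be the coefficient of $s^m$ in its Taylor series at $s=0$.
The residue theorem gives
\begin{align}
\bigl|f_m-(-1)^m|A_2(T)|^2\Delta_T^{-m-1}\bigr|\le2^{O(N^2)}(8r)^{-m}.
\end{align}
For $m=N^5$, condition (iv) implies
\begin{align}
|f_m|,|f_{m+1}|\ge1,\qquad-f_m/f_{m+1}=\Delta_T[1+o(1)]. \label{eq:ratio}
\end{align}
Adding $r/2$ to $\phi_j$ changes $\Delta_T$ by $r/2$ if $j\in T$, and leaves it unchanged otherwise.
Thus, estimates of $f_m$ and $f_{m+1}$ with error $o(1)$ at all test points determine $T$.

\subsection{The reduction}
We obtain these estimates from the assumed algorithm in three steps.
We continue to work on $\mathcal{G}_T$, and at first suppose that all calls succeed.
Let $L$ be a power of two with $N^{13}\le L<2N^{13}$.

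First, we compute $\omega$ at real $|s|\le r/4$ and $0\le\vartheta\le2^{-8N}$.
The two relevant eigenvectors are within $O(N\vartheta/r)=o(1)$ of $\ket{\emptyset}$ and $\ket{\{1\}}$.
By Eq.~\eqref{eq:gradexact}, $\partial_{1,1}C=-\cos(p\omega)+o(1)$ uniformly in $p$.
Since $|\omega-\pi/2|\le0.03$, calls at depths $p$ and $p+1$ give both $\cos(p\omega)$ and $\sin(p\omega)$, and hence $p\omega$ modulo $2\pi$ within $0.2$.
As in Kitaev's phase estimation~\cite{ksv}, the choices $p=1,2,4,\dots,2^{NL}$ determine $\omega$ within $2^{-NL}$.

Second, we compute $\omega_k$ for $k\le4N$.
Divide $[0,2^{-8N}]$ into $L$ equal intervals, and draw one value of $\vartheta$ uniformly from the left half of each.
By Eq.~\eqref{eq:analytic}, the Taylor polynomial of degree $L-1$ in $t$ approximates $\omega$ at these nodes within $2^{-NL}$.
After rescaling to $[0,1]$, nodes $l$ and $l'$ are at least $|l-l'|/(2L)$ apart.
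The Lagrange polynomials therefore have coefficients of size $2^{O(L)}$.
Interpolation gives $\omega_k$ with error $2^{-NL+O(L)+O(N^2)}\le2^{-N^{13}}$.

Third, we take divided differences in $s$ at $0,\sigma,\dots,(m+1)\sigma$, where $\sigma=2\pi\,2^{-N^7}$.
Cauchy's estimate bounds the discretization error in $f_m$ and $f_{m+1}$ by $\sigma2^{O(N^6)}$.
The input errors contribute at most $2^{-N^{13}}(2/\sigma)^{m+1}$.
Both are $o(1)$.
We do not know $k_T$, so we try every $k\le4N$ and keep a candidate $T$ whose $\Delta_T$, computed within $r/2$, has modulus at most $5r/2$.

There are $O(N^{33})$ calls, all at predetermined depths.
In each call the RZ angles are a fixed translate of $\phi$, and $\vartheta$ has density at most $2L$ relative to Eq.~\eqref{eq:ens}.
With $c=50$, all calls succeed with probability $1-o(1)$.
We have thus obtained a polynomial-time algorithm that, with probability $\Omega(1)$ over uniform $\phi$, finds $T$ such that
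\begin{align}
\phi_1+\sum_{j\in T}\phi_j\in\pi\mathbb{Z}+[-3r,3r]. \label{eq:found}
\end{align}

Finally, let $N=n+1$, and let $a_2,\dots,a_N$ and the target $b$ be uniform in $\mathbb{Z}_{2^n}$.
Draw $q$ uniformly from $\{-N,\dots,0\}$, and set $a_1=q-b\bmod2^n$.
Choose
\begin{align}
\phi_j=\pi2^{-n}(a_j+v_j)+\pi\beta_j\pmod{2\pi},
\end{align}
with independent uniform $v_j\in[0,1)$ and fair bits $\beta_j$.
Then $\phi$ is uniform and independent of $q$, and its digits can be generated on demand.
Since $3r2^n/\pi<1$, Eq.~\eqref{eq:found} implies $a_1+\sum_{j\in T}a_j\equiv q'\pmod{2^n}$ for some $q'\in\{-N,\dots,0\}$ determined by $\phi$ and $T$.
With probability $1/(N+1)$ we have $q=q'$, and then $\sum_{j\in T}a_j\equiv b$.
The overall success probability is $\Omega(1/n)$. \qed

\end{document}
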